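\documentclass[review]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithmic,algorithm}
\newtheorem{MyThe}{Theorem}
\newtheorem{MyCor}{Corollary}
\newtheorem{MyLem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\env}{\operatorname{env}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}
\begin{frontmatter}
\title{STTM: A STratified Triple Momentum Method with the Minimax Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Chen, Zhang, Zhang and Li claim that their stratified method MSTGD minimizes a smooth strongly convex average of $N$ losses at an exponential rate independent of $N$. We show that this claim is false and determine the rate that is actually attainable. Only the average is assumed to be $L$-smooth and $c$-strongly convex, with $L/c\ge4$, and the gradient variance is bounded within each class. For every gradient budget, and for arbitrary class sizes and variances, we find the minimax error over all randomized algorithms up to an absolute constant factor. The constant multiplies the error, so nothing is lost in the exponent. The bound is attained by STTM, a stratified triple momentum method with constant step sizes that stores four vectors. For equal classes the error first falls exponentially, then follows the stochastic $1/T$ law for about $\sqrt{L/c}$ passes over the data, and finally contracts by exactly $(1-\sqrt{c/L})^2$ per pass. For unequal classes, the second phase is governed by the arithmetic mean of the class standard deviations and the third by their geometric mean.
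\end{abstract}
\end{frontmatter}

\section{Introduction}
We study the problem
\begin{equation}\label{eq:problem}
\min_{W\in\R^\wp}J(W)=\frac1N\sum_{i=1}^NJ_i(W),
\end{equation}
where the samples are divided into $C$ known classes. The average $J$ is smooth and strongly convex, and the sample gradients have bounded variance inside each class. The individual losses need only be differentiable, and the class means may be arbitrarily far apart.

The main theorem of Chen et al.\ \cite[Theorem 5]{Chen} concerns this setting. It states that MSTGD, with a constant step size and a constant batch size, has error at most $\Omega\lambda_0^{2(k-k_0)}$ after $k$ iterations, where $\lambda_0<1$ is claimed to be independent of $N$. The proof contains an error, and the statement fails in dimension one (Section \ref{sec:mstgd}). It remains to find the best guarantee that these hypotheses allow.

We obtain it with the \underline{ST}ratified \underline{T}riple \underline{M}omentum method (STTM). With $\lambda=1-\sqrt{c/L}$ and $W_0=Z_0=0$, its iteration is
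\begin{equation}\label{eq:iter}
\begin{aligned}
Y_k&=\frac{\lambda W_k+2(1-\lambda)Z_k}{2-\lambda},\qquad W_{k+1}=Y_k-\frac1L\bar G^k,\\
Z_{k+1}&=\lambda Z_k+(1-\lambda)\Big(Y_k-\frac1c\bar G^k\Big).
\end{aligned}
\end{equation}
Here $\bar G^k$ is a stratified estimate of $\nabla J(Y_k)$, sampled without replacement. With exact gradients, \eqref{eq:iter} is the triple momentum method \cite{TMM,ITEM}.

Our contributions are as follows.
\begin{itemize}
\item We bound the error of \eqref{eq:iter} under unbiased noise with the full contraction factor $\lambda^2$ and with absolute constants (Theorem \ref{th:cvi}).
\item We prove that STTM is minimax optimal, up to an absolute factor in the error, at every budget simultaneously (Theorem \ref{th:main}). The lower bound covers all adaptive randomized algorithms and holds even if every loss is strongly convex.
\item We compute the three phases of the minimax error and the exact optimal exponential rate (Corollaries \ref{cor:phases} and \ref{cor:rate}).
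\end{itemize}

\subsection{Related works}
For exact gradients of one function, Drori and Taylor \cite{DT} showed that $\lambda^2$ is the optimal contraction factor among deterministic methods. For an unbiased oracle of variance $\sigma^2$, multistage accelerated methods reach error $\epsilon$ from an initial gap $\Delta$ in $O(\sqrt{L/c}\,\log(\Delta/\epsilon)+\sigma^2/(c\epsilon))$ calls \cite{GL,Aybat}. This order is optimal in that model \cite{NY}. The statistical lower bound, however, relies on fresh data. It does not apply once a finite data set has been read.

For one class, one can run a multistage method and then switch to full gradients. This gives the order of the number of gradients in Theorem \ref{th:main}. To our knowledge no matching lower bound was known. Moreover, a constant factor in the number of gradients is a constant factor in the exponent of the error. Theorem \ref{th:main} supplies the lower bound, removes that loss, and treats arbitrary classes.

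The ingredients of STTM are known. Friedlander and Schmidt \cite{FS} used growing batches drawn without replacement. The allocation among classes is Neyman's \cite{Cochran}, and Zhao and Zhang \cite{ZZ} applied it to stochastic gradients. Van Scoy and Lessard \cite{VL} studied the sensitivity of momentum methods to additive noise.

\subsection{Notation and basic definitions}
\begin{itemize}
\item Class $j$ is a set $I_j$ of $N_j$ samples, with weight $w_j=N_j/N$ and mean gradient $\bar G_j(W)$.
\item The constants $L,c,\Delta,\sigma_j$ are those of Section \ref{sec:ass}, and $J_*=\min J$.
\item $\kappa=L/c\ge4$, $\lambda=1-1/\sqrt\kappa\in[1/2,1)$ and $\mu=\ln(1/\lambda)$. Thus $1\le\mu\sqrt\kappa\le2\ln2$.
\item With $a_j=w_j\sigma_j/(Lc)^{1/4}$, the allocation at level $t>0$ is
\[
n_j(t)=\min\{N_j,\max\{1,a_j/t\}\},\qquad n(t)=\sum_{j=1}^Cn_j(t).
\]
Each $n_j(t)$ is nonincreasing, and each $t^2n_j(t)$ increases continuously from $0$ to $\infty$.
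\item The initial level $t_0$ solves $t_0^2n(t_0)=\Delta$. The error and the cost at level $t\in(0,t_0]$ are
\begin{equation}\label{eq:curve}
\varepsilon(t)=t^2n(t),\qquad \tau(t)=\frac1\mu\int_t^{t_0}n(x)\,\frac{dx}x.
\end{equation}
The map $\tau$ is a bijection from $(0,t_0]$ onto $[0,\infty)$.
\end{itemize}

\section{Properties of the statistic $\bar G^k$}
\subsection{Unbiasedness and variance of $\bar G^k$}
Put $t_k=t_0\lambda^k$ and $b_j^k=\lfloor n_j(t_k)\rfloor$. At iteration $k$, independently for each class, draw a uniform subset $S_j^k\subseteq I_j$ of size $b_j^k$, and set
\begin{equation}\label{eq:stat}
\bar G^k=\sum_{j=1}^C\frac{w_j}{b_j^k}\sum_{i\in S_j^k}\nabla J_i(Y_k).
\end{equation}
Write $\E_k$ for expectation given the earlier iterations. The classical formula for a stratified mean \cite[Chapter 5]{Cochran}, applied to each coordinate, gives
\begin{equation}\label{eq:var}
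\E_k\bar G^k=\nabla J(Y_k),\qquad \E_k\|\bar G^k-\nabla J(Y_k)\|^2\le v_k,
\end{equation}
where $v_k=\sum_jw_j^2\sigma_j^2(1/b_j^k-1/N_j)$.

\subsection{Design effect of $\bar G^k$}
A class contributes no variance once it is sampled in full. As a result, the variances stay summable after division by $\lambda^{2k}$.

\begin{MyLem}\label{lem:design}
For every $K\ge1$,
\[
\frac2L\sum_{k<K}\lambda^{-2k}v_k\le4t_0^2\,n(t_{K-1}),\qquad \sum_{k<K}\sum_{j=1}^Cb_j^k\le\tau(t_K).
\]
\end{MyLem}

\section{STTM algorithm based on $\bar G^k$}
Algorithm \ref{alg} does not need to know the budget. It can accumulate \eqref{eq:stat} one gradient at a time, so it keeps only the vectors $W,Y,Z$ and $\bar G$.

\begin{algorithm}
\caption{STratified Triple Momentum (STTM)}\label{alg}
\begin{algorithmic}[1]
\STATE Parameters: $L$, $c$, $\Delta$, and $N_j,\sigma_j$ for $j=1,\dots,C$
\STATE Set $W_0=Z_0=0$ and solve $t_0^2n(t_0)=\Delta$
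\FOR{$k=0,1,2,\dots$}
\STATE Set $b_j^k=\lfloor n_j(t_0\lambda^k)\rfloor$ for each class $j$
\STATE If $\sum_jb_j^k$ exceeds the remaining budget, return $W_k$
\STATE Compute $Y_k$ by \eqref{eq:iter} and $\bar G^k$ by \eqref{eq:stat}
\STATE Compute $W_{k+1}$ and $Z_{k+1}$ by \eqref{eq:iter}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Minimax convergence rate of STTM}
\subsection{Background and assumptions}\label{sec:ass}
\begin{itemize}
\item[$A_1)$] Each $J_i$ is differentiable, and $\nabla J$ is $L$-Lipschitz.
\item[$A_2)$] $J$ is $c$-strongly convex, and $J(0)-J_*\le\Delta$, where $\Delta>0$.
\item[$A_3)$] For all $j$ and $W$, $\ \sum_{i\in I_j}\|\nabla J_i(W)-\bar G_j(W)\|^2\le(N_j-1)\sigma_j^2$.
\end{itemize}
The smoothness and convexity assumptions are those of \cite{Chen}. The third assumption there concerns the search direction. In its place we state a variance bound, which the analysis in \cite{Chen} also requires through its constant $M$. The condition $\kappa\ge4$ can always be met by enlarging $L$, but we claim no optimality for $\kappa<4$.

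A query $(i,W)$ returns $J_i(W)$ and $\nabla J_i(W)$. An algorithm knows the classes and all the constants. It may choose its queries and its output $\widehat W$ adaptively and at random, with unlimited memory. Define
\[
\mathcal E(T)=\inf_{\text{algorithms}}\ \sup_{\text{problems}}\ \E[J(\widehat W)-J_*].
\]
The infimum is over algorithms making at most $T$ queries. The supremum is over problems of any finite dimension that satisfy $A_1)$--$A_3)$.

\subsection{General convergence result under gradient noise}
\begin{MyThe}[Accelerated convergence--variance inequality]\label{th:cvi}
Assume $A_1)$ and $A_2)$. If the estimates $\bar G^k$ in \eqref{eq:iter} satisfy \eqref{eq:var} for some numbers $v_k$, then for all $K\ge1$,
\[
\E[J(W_K)-J_*]\le6\lambda^{2(K-1)}\Big(\Delta+\frac2L\sum_{k<K}\lambda^{-2k}v_k\Big).
\]
\end{MyThe}

\subsection{Convergence results of STTM}
\begin{MyThe}[Minimax rate]\label{th:main}
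Let $\kappa\ge4$, and let $\Delta>0$, the class sizes and the numbers $\sigma_j\ge0$ be arbitrary. For every budget $T\ge0$, with $t$ defined by $\tau(t)=T$,
\[
\frac{\varepsilon(t)}{1200}\le\mathcal E(T)\le480\,\varepsilon(t).
\]
STTM attains the upper bound. The lower bound holds even when every $J_i$ is $c$-strongly convex.
\end{MyThe}

We have not optimized the two constants. The next result makes the curve \eqref{eq:curve} explicit.

\begin{MyCor}[Three phases]\label{cor:phases}
Suppose that all $\sigma_j>0$ and $\Delta\ge C\max_ja_j^2$. Put
\[
T_0=\frac1{2\mu}\sum_j\ln\frac{\Delta}{Ca_j^2},\qquad \sigma_A=\sum_jw_j\sigma_j,\qquad \sigma_G=\prod_j\sigma_j^{w_j}.
\]
Then, for $T=\tau(t)$ and up to absolute constant factors,
\[
\mathcal E(T)\asymp
\begin{cases}
\Delta\,\lambda^{2T/C},& t\ge\max_ja_j,\\[4pt]
\dfrac{\sigma_A^2}{c\,(T-T_0+C\sqrt\kappa)},&\max_j(a_j/N_j)\le t\le\min_ja_j,\\[10pt]
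\dfrac{\sigma_G^2}{N\sqrt{Lc}}\,\lambda^{2(T-T_0)/N},& t\le\min_j(a_j/N_j).
\end{cases}
\]
If the classes have equal sizes and equal $\sigma_j$, these cases cover all budgets. The transitions then occur at $T_0$ and $T_0+(N-C)/\mu$.
\end{MyCor}

For equal classes with $N\ge2C$, the $1/T$ law therefore lasts for $\Theta(\sqrt\kappa)$ passes, however the algorithm reuses its samples.

\begin{MyCor}[Exact exponential rate]\label{cor:rate}
Let $N_+=\sum_{j:\sigma_j>0}N_j+\#\{j:\sigma_j=0\}$. Then
\[
\lim_{T\to\infty}\mathcal E(T)^{1/T}=\big(1-\sqrt{c/L}\big)^{2/N_+}.
\]
If a method uses $B$ gradients per iteration and has a dimension-free guarantee $\Omega\lambda_0^{2(k-k_0)}$ under $A_1)$--$A_3)$, then $\lambda_0\ge\lambda^{B/N_+}$.
\end{MyCor}

\section{Comparison of related works}
\subsection{Comparison with MSTGD}\label{sec:mstgd}
Theorem 5 of \cite{Chen} rests on the geometric variance decay asserted in its Theorem 2. That proof replaces $\sum_{i=1}^kp^{2(k-i)}$ by $p^{2(k-1)}/(1-p^2)$, although the sum is at least $1$.

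The conclusion also fails. Take $C=1$ and $J_i(W)=\frac12(W-s_i)^2$ on $\R$, with half of the $s_i$ equal to $1$ and half equal to $-1$. Run MSTGD with step $h>0$ and exact moments, as in its analysis. A fresh sample enters $W_{k+1}$ with coefficient $hq_k$, where $q_k=V^{k-1}/(V^{k-1}+V^k)$ in the notation of \cite{Chen}. The conditional variance of $W_{k+1}$ is $h^2q_k^2$, so
\[
\E[J(W_{k+1})-J_*]\ge h^2q_k^2/2.
\]
If $V^{k-1}$ is the class variance, then $q_k=1/2$. If it is the variance of a memory initialized with one sample, then $q_k=1/k$. Neither reading gives exponential convergence. Corollary \ref{cor:rate} shows that no other method has a dimension-free exponential rate independent of $N$ at a fixed batch size, when all $\sigma_j>0$.

\subsection{Comparison with variance reduction based on historical gradients}
SAG \cite{SAG}, SVRG \cite{SVRG} and Katyusha \cite{Kat} require smoothness of the individual losses, and their rates depend on those smoothness constants. They can be faster than STTM when these constants are close to $L$. Assumptions $A_1)$--$A_3)$ do not bound these constants. Under our assumptions, Theorem \ref{th:main} shows that storing all past gradients improves the worst-case error by at most an absolute factor.

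\subsection{Comparison with known lower bounds}
The smooth finite-sum lower bounds in \cite{AB,LZ,WS} impose no variance bound and determine the exponent only up to a constant factor. We borrow from them the use of orthogonal subproblems, and from \cite{WS} the use of random hidden directions. Our basic chain uses the geometric sequence of \cite[Corollary 3]{DT}. Smoothing a shifted maximum of affine functions follows \cite{GN}, and a radial term that neutralizes distant queries appears in \cite{Bubeck}.

The new part of our construction is a gated tree for each class. All samples of the class share a trunk. Separate branches become visible only after the trunk has been solved, and their number and size are set by the variance bound. The gate makes the costs of the phases add, which is needed to preserve the exponent.

\section{Appendix}
Dividing all losses by $c$ divides $\mathcal E$ and $\varepsilon$ by $c$ at each budget. In the proofs of the two theorems we therefore take $c=1$ and $L=\kappa$, and we write $\ell=\kappa-1\ge3$.

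\subsection{Proof of Lemma \ref{lem:design}}
\begin{proof}
If $n_j(t_k)=N_j$, class $j$ contributes nothing to $v_k$. Otherwise $a_j/t_k\le n_j(t_k)\le2b_j^k$, so it contributes at most $\sqrt{Lc}\,a_j^2/b_j^k\le2\sqrt{Lc}\,a_jt_k$. Its contribution to $(2/L)\lambda^{-2k}v_k$ is then at most $4(1-\lambda)t_0^2a_j/t_k$. If $k^*$ is the last such index below $K$, these terms sum to at most
\[
4t_0^2a_j/t_{k^*}\le4t_0^2n_j(t_{k^*})\le4t_0^2n_j(t_{K-1}).
\]
Summing over $j$ gives the first claim. The second follows from
$n(t_k)\le\mu^{-1}\int_{t_{k+1}}^{t_k}n(x)\,dx/x$.
\end{proof}

\subsection{Proof of Theorem \ref{th:cvi}}
\begin{proof}
Translate so that the minimizer is $0$. The function $\varphi(W)=J(W)-J_*-\frac12\|W\|^2$ is convex and $\ell$-smooth, with minimum $\varphi(0)=0$. Hence \cite[Theorem 2.1.5]{Nes}
\begin{equation}\label{eq:coco}
\varphi(x)\ge\varphi(y)+\ip{\nabla\varphi(y)}{x-y}+\frac1{2\ell}\|\nabla\varphi(x)-\nabla\varphi(y)\|^2.
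\end{equation}
Put $q=1-\lambda$, $\beta=1-q^2=q^2\ell$, $u_k=\nabla\varphi(Y_k)$ and $\xi_k=\bar G^k-\nabla J(Y_k)$. Then \eqref{eq:iter} becomes
\begin{equation}\label{eq:rew}
\begin{gathered}
\beta Y_k=\lambda^2W_k+2q\lambda Z_k,\\
W_{k+1}=\beta\Big(Y_k-\frac{u_k+\xi_k}\ell\Big),\qquad Z_{k+1}=\lambda Z_k-q(u_k+\xi_k).
\end{gathered}
\end{equation}
We use the potential from the noiseless analysis \cite{ITEM}:
\[
\psi_k=\varphi(Y_k)-\frac{\|u_k\|^2}{2\ell},\qquad V_k=\|\lambda Z_k-qu_k\|^2+\beta\psi_k.
\]
By \eqref{eq:coco}, $\psi_k\ge0$ and $\ip{u_k}{Y_k}\ge\|u_k\|^2/\ell$. Since $Y_0=Z_0=W_0$, it follows that $V_0\le\|Y_0\|^2+2\varphi(Y_0)\le2\Delta$.

\emph{Contraction.} Inequality \eqref{eq:coco} at $(Y_k,Y_{k+1})$ and at $(0,Y_{k+1})$ gives
\begin{align*}
\psi_k&\ge\psi_{k+1}+\ip{u_{k+1}}{Y_k-u_k/\ell-Y_{k+1}}+\|u_{k+1}\|^2/\ell,\\
0&\ge\psi_{k+1}-\ip{u_{k+1}}{Y_{k+1}}+\|u_{k+1}\|^2/\ell.
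\end{align*}
Add these with weights $\beta\lambda^2$ and $\beta(1-\lambda^2)$. By \eqref{eq:rew},
\[
\beta\lambda^2(Y_k-u_k/\ell)-\beta Y_{k+1}=q^2\lambda^2\xi_k-2q\lambda Z_{k+1}.
\]
Adding $\lambda^2\|Z_{k+1}\|^2$ to both sides therefore yields
\[
V_{k+1}\le\lambda^2\big(\|Z_{k+1}\|^2+\beta\psi_k-q^2\ip{u_{k+1}}{\xi_k}\big).
\]
Also by \eqref{eq:rew}, $Y_{k+1}=\bar Y-(\lambda^2+2\lambda)\xi_k/\ell$, where $\bar Y$ is determined before $\xi_k$ is drawn. Smoothness gives
\[
|\E_k\ip{u_{k+1}}{\xi_k}|=|\E_k\ip{\nabla\varphi(Y_{k+1})-\nabla\varphi(\bar Y)}{\xi_k}|\le3v_k.
\]
Since $\E_k\|Z_{k+1}\|^2\le\|\lambda Z_k-qu_k\|^2+q^2v_k$, we obtain $\E_kV_{k+1}\le\lambda^2(V_k+4q^2v_k)$. Thus
\[
\E V_k\le\lambda^{2k}\Omega_k,\qquad \Omega_k=2\Delta+4q^2\sum_{i<k}\lambda^{-2i}v_i.
\]

\emph{Function values.} Convexity gives $\varphi(\beta x)\le\beta\varphi(x)$, and smoothness gives $\varphi(Y_k-u_k/\ell)\le\psi_k$. Hence $\E_k\varphi(W_{k+1})\le\beta\psi_k+q^2v_k/2$, and so
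\[
\max\{\E\varphi(W_{k+1}),\ \E\|Z_{k+1}\|^2\}\le\E V_k+q^2v_k\le\lambda^{2k}\Omega_{k+1}.
\]
Next, $\|Y_k-u_k/\ell\|\le\|Y_k\|$, and $\beta Y_k=\lambda(\lambda W_k+q\cdot2Z_k)$ with $\lambda+q=1$. Therefore
\[
\E\|W_{k+1}\|^2\le\lambda^2\big(\lambda\E\|W_k\|^2+4q\E\|Z_k\|^2\big)+q^4v_k.
\]
Starting from $\|W_0\|^2=\|Z_0\|^2\le2\Delta$, induction gives $\E\|W_k\|^2\le4\lambda^{2k-2}\Omega_k$. We conclude that
\[
\E[J(W_K)-J_*]=\E\varphi(W_K)+\tfrac12\E\|W_K\|^2\le3\lambda^{2K-2}\Omega_K.\qedhere
\]
\end{proof}

\subsection{Proof of the upper bound in Theorem \ref{th:main}}
\begin{proof}
Suppose STTM returns $W_K$. Then $K+1$ iterations cost more than $T$, so $\tau(t_{K+1})>T$ by Lemma \ref{lem:design}. Hence $t_{K+1}<t$. Since $\lambda\ge1/2$ and $n$ is nonincreasing, $\varepsilon(t_k)\le4\varepsilon(t_{k+1})$ for all $k$.

If $K=0$, the error is at most $\Delta=\varepsilon(t_0)\le4\varepsilon(t)$. If $K\ge1$, then $\Delta\le t_0^2n(t_{K-1})$. Theorem \ref{th:cvi} and Lemma \ref{lem:design} bound the error by $30\varepsilon(t_{K-1})\le480\varepsilon(t)$.
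\end{proof}

\subsection{A geometric chain}
Fix a radius $\rho>0$, an integer length $M\ge0$, and numbers $u,u'$ with
\begin{equation}\label{eq:terminal}
0<u'\le3u,\qquad u'(\ell u+u')\le\kappa\rho^2\lambda^{2M}.
\end{equation}
Put $\rho_s=\rho\lambda^s$ and $d_s=\sqrt{1-\lambda^2}\,\rho_s$. In $\R^{M+1}$, with coordinates numbered from $0$, define
\begin{gather*}
p_s=(d_0,\dots,d_{s-1},\sqrt\kappa\,d_s,0,\dots,0)\quad(s<M),\\
p_M=(d_0,\dots,d_{M-1},u'),\qquad x^\circ=(d_0,\dots,d_{M-1},u).
\end{gather*}
We call $x^\circ$ the target of the chain. Its pieces are the affine functions
\[
A_s(y)=\ip{p_s}{x^\circ+p_M/\ell-y},\qquad 0\le s\le M.
\]

\begin{MyLem}\label{lem:chain}
\begin{enumerate}[(1)]
\item For all $s$, $\|p_s\|^2\le2\sqrt\kappa\rho^2$ and $0<A_s(0)\le2\rho^2$.
\item Let $k<s\le M$. If $y_k\le\sqrt\kappa\,d_k/\ell$ and $y_l=0$ for all $l>k$, then $A_s(y)\le A_k(y)$.
\end{enumerate}
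\end{MyLem}
\begin{proof}
We have $d_s^2=\rho_s^2-\rho_{s+1}^2$ and $\sqrt\kappa\,d_s^2=(1+\lambda)\rho_s^2$. Let $b=\ell x^\circ+p_M$, so that $b_s=\kappa d_s$ for $s<M$. For every $s$,
\[
(p_s)_s\,b_s\le\kappa(1+\lambda)\rho_s^2,\qquad (p_s)_s^2\le2\sqrt\kappa\rho_s^2.
\]
For $s=M$ these follow from \eqref{eq:terminal}, which implies $u'^2\le3\rho_M^2$. Hence $\|p_s\|^2\le\rho^2-\rho_s^2+2\sqrt\kappa\rho_s^2\le2\sqrt\kappa\rho^2$. Also $0<\ell A_s(0)\le\kappa(\rho^2+\lambda\rho_s^2)$, and $\kappa(1+\lambda)=2\kappa-\sqrt\kappa\le2\ell$. This proves (1).

For (2), expand $\ell(A_s-A_k)(y)=\ip{p_s-p_k}{b-\ell y}$. Coordinates below $k$ contribute nothing. Coordinate $k$ contributes at most
\[
-(\sqrt\kappa-1)(\kappa-\sqrt\kappa)d_k^2=-\kappa(1+\lambda)\rho_{k+1}^2.
\]
The remaining coordinates contribute at most $\kappa(\rho_{k+1}^2-\rho_s^2)+\kappa(1+\lambda)\rho_s^2$. The total is at most $\kappa\lambda(\rho_s^2-\rho_{k+1}^2)\le0$.
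\end{proof}

\subsection{Proof of the lower bound in Theorem \ref{th:main}}
For a finite convex function $f$, let $\env f(x)=\min_y\{f(y)+\frac\ell2\|y-x\|^2\}$ be its Moreau envelope. We use the following standard facts. The envelope is convex, $\ell$-smooth and at most $f$, and it inherits any Lipschitz bound of $f$. The minimizing $y$, called the proximal point, is characterized by $\ell(x-y)\in\partial f(y)$. Finally, $\nabla\env f(x)=\ell(x-y)$.

\begin{proof}
\emph{Step 1: parameters.} Fix $T=\tau(t)$. For class $j$ define the following numbers, whose index $j$ we usually omit:
\[
m=\lfloor n_j(t)\rfloor,\quad \theta=\min\{t_0,\max\{t,a_j/N_j\}\},\quad r^2=\frac{\theta^2}{40},\quad R^2=\frac{t_0^2n_j(t_0)}2.
\]
If $\theta>t$, then $\theta\le a_j/N_j$, so $n_j=N_j$ on $[t,\theta]$. Thus $n_j(\theta)=n_j(t)$ in all cases. It follows that $R^2\ge\theta^2n_j(\theta)/2\ge20mr^2$, and that
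\begin{equation}\label{eq:mtheta}
m\theta\le a_j\quad\text{whenever }m\ge2.
\end{equation}
Let $M\ge0$ be the largest integer with $R^2\lambda^{2M}\ge20mr^2$.

\emph{Step 2: the gated tree.} The trunk of class $j$ is the chain with radius $R$, length $M$, $u=2r\sqrt m$ and $u'=3u$. Condition \eqref{eq:terminal} holds because $12(\kappa+2)\le20\kappa$. Let $f$ be the maximum of its pieces.

The branch is the chain with radius $r$, length $M'=\lfloor T\rfloor+1$ and $u=u'=r\lambda^{M'}$. Write $A'_s$ for its pieces and $y^\circ$ for its target. We add a scalar gate variable $z$ and set
\[
B_s(z,y)=A'_s(y)+2r(z-2r+2r/\ell),\qquad g=\max\{0,B_0,\dots,B_{M'}\}.
\]
By Lemma \ref{lem:chain}(1) and $\kappa\ge4$,
\begin{equation}\label{eq:gate}
B_s(0,0)\le-2r^2/3,\qquad \|\nabla B_s\|^2\le4\sqrt\kappa\,r^2.
\end{equation}

Class $j$ has its own variables: $x\in\R^M$, a key $\zeta\in\R$, and $y^1,\dots,y^m\in\R^{M'+1}$. Collect the variables of all classes in $X\in\R^D$, and define
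\begin{equation}\label{eq:F}
F(X)=\frac12\|X\|^2+\sum_{j=1}^C\Big[\env f\Big(x,\frac\zeta{\sqrt2}\Big)+\sum_{l=1}^m\env g\Big(\frac\zeta{\sqrt{2m}},y^l\Big)\Big].
\end{equation}
We call each envelope in this sum a block. The squared norms of the block inputs add up to $\|X\|^2$.

Define $X^\circ$ in each class by $x=(d_0,\dots,d_{M-1})$ from the trunk, $\zeta=2r\sqrt{2m}$ and $y^l=y^\circ$. The trunk input is then its target $x^\circ$. All trunk pieces vanish at $x^\circ+p_M/\ell$, so this is the proximal point and the gradient is $-p_M$. Each branch input is $(2r,y^\circ)$. All branch pieces vanish at $(2r-2r/\ell,\ y^\circ+y^\circ/\ell)$, so this is the proximal point and the gradient is $(2r,-y^\circ)$.

Hence the derivatives of $F$ in $x$ and $y^l$ vanish at $X^\circ$. The derivative in $\zeta$ is $(2-3+1)r\sqrt{2m}=0$. So $X^\circ$ minimizes $F$, and $F(X^\circ)\ge\frac12\|X^\circ\|^2>0$.

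\emph{Step 3: the random objective.} We choose constants in the following order: $\eta>0$ small, $H>0$ large, $\delta>0$ small, and an integer $Q$ large. Let $W=(W^1,\dots,W^D)\in(\R^Q)^D$, and draw independent uniform unit vectors $\omega_1,\dots,\omega_D\in\R^Q$.

Lift \eqref{eq:F} by replacing each scalar variable with a vector in $\R^Q$. An affine piece now reads the variable numbered $\nu$ through its inner product with $\omega_\nu$. The lifted function is
\[
\widehat F(W)=F(X)+\tfrac12(\|W\|^2-\|X\|^2),\qquad X_\nu=\ip{\omega_\nu}{W^\nu}.
\]
It is $1$-strongly convex, with minimum $F(X^\circ)$ at $W^\circ=(X^\circ_\nu\omega_\nu)_\nu$.

To obtain $J$, make two changes in each lifted block before taking its envelope. Subtract $\eta s$ from piece number $s$. Then include in the maximum the radial piece $G\|\cdot\|-H$, where $G^2=5\sqrt\kappa\rho^2$ and $\rho$ is the radius of that chain. By Lemma \ref{lem:chain}(1) and \eqref{eq:gate}, $G$ is strictly larger than every affine slope in the block.

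The function $J$ is $1$-strongly convex. It is $\kappa$-smooth because the squared norms of the block inputs add up to $\|W\|^2$. Also $J\ge\widehat F-\eta D$. Take $H$ so large that the radial pieces are negative at the lifted proximal points of Step 2. Then $J(W^\circ)\le F(X^\circ)$, and therefore
\begin{equation}\label{eq:gap}
J(W)-J_*\ge\tfrac12\|W-W^\circ\|^2-\eta D.
\end{equation}
For small $\eta$ we have $J_*\ge F(X^\circ)-\eta D\ge0$. Lemma \ref{lem:chain}(1) and \eqref{eq:gate} give $J(0)\le\sum_j2R_j^2=\Delta$. Thus $J$ meets the requirements of $A_1)$ and $A_2)$.

\emph{Step 4: the losses.} Split $I_j$ into $m$ groups $I_{j,l}$, each of size at least $N_j/(2m)$. For $i\in I_{j,l}$, let
\[
J_i=\frac12\|W\|^2+\frac N{N_j}\,(\text{trunk block of class }j)+\frac N{|I_{j,l}|}\,(\text{branch block }l\text{ of class }j).
\]
These functions are differentiable and $1$-strongly convex, and their average is $J$.

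If $m=1$, the losses of the class coincide. If $m\ge2$, they differ only in their branch blocks, which are $G$-Lipschitz with $G^2=\sqrt\kappa\,\theta^2/8$. Using $N_j\ge2$ and \eqref{eq:mtheta},
\[
\sum_{i\in I_j}\|\nabla J_i-\bar G_j\|^2\le\sum_{l=1}^m\frac{N^2G^2}{|I_{j,l}|}\le\frac{2m^2G^2N_j}{w_j^2}\le\frac{N_j\sigma_j^2}4\le(N_j-1)\sigma_j^2.
\]
Thus $A_3)$ holds at every point.

\emph{Step 5: truncation.} The level-$k$ truncation of a block deletes the pieces numbered above $k$. It keeps the radial piece and, in a branch, the constant piece. For a branch we also allow $k=-1$. Say that coordinate $\nu$ is \emph{quiet} at $W$ if $|\ip{\omega_\nu}{W^\nu}|\le\delta\|W^\nu\|$.

We claim that for small $\delta$, independent of $Q$ and of the $\omega_\nu$, a block and its level-$k$ truncation have the same value and gradient at $W$ in each of these cases:
\begin{itemize}
\item $k\ge0$, and its chain coordinates $k,k+1,\dots$ are quiet;
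\item $k=-1$, and all its coordinates, including the key, are quiet.
\end{itemize}

Let $\mathbf x$ be the block input and $\mathbf y$ the proximal point of the truncation. It suffices to show that no deleted piece exceeds the truncated maximum at $\mathbf y$. Then $\mathbf y$ is also the proximal point of the full block, with the same value.

There is a constant $\Lambda$, independent of $Q$, such that the radial piece dominates all others when $\|\mathbf y\|\ge\Lambda$. So assume $\|\mathbf y\|<\Lambda$. Then $\|\mathbf x\|\le\Lambda+G/\ell$, and each quiet coordinate of $\mathbf x$ has inner product $O(\delta)$ with its $\omega_\nu$.

The radial piece is inactive at $0$, and elsewhere its gradient at $\mathbf y$ is a positive multiple of $\mathbf y$. The optimality condition therefore gives $\mathbf y=\gamma(\mathbf x-\mathbf g/\ell)$ with $0<\gamma\le1$. Here $\mathbf g$ is a combination of the retained affine gradients, with nonnegative weights of sum at most one.

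If $k\ge0$ and some piece is deleted, the chain coordinates of $\mathbf y$ satisfy $y_k\le\sqrt\kappa\,d_k/\ell+O(\delta)$ and $|y_l|=O(\delta)$ for $l>k$. By Lemma \ref{lem:chain}(2), piece $s>k$ exceeds piece $k$ by at most $O(\delta)-\eta<0$. In a branch, the gate term cancels in this comparison. If $k=-1$, then $\mathbf g=0$, and by \eqref{eq:gate} each deleted piece is at most $-2r^2/3+O(\delta)<0$. This proves the claim.

\emph{Step 6: one direction per query.} Fix an algorithm and its random seed. Consider an idealized run in which a query to $i\in I_{j,l}$ is answered as follows.
\begin{itemize}
\item Suppose class $j$ has received $k\le M$ earlier queries. Use the trunk at level $k$ and the branch at level $-1$. Reveal the vector $\omega_\nu$ of trunk coordinate $k$, which is the key when $k=M$.
\item Otherwise, let $k$ be the number of revealed coordinates of $y^l$. Use the full trunk and the branch at level $k$. Reveal the vector of coordinate $k$ of $y^l$.
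\end{itemize}
Each answer depends only on the vectors revealed up to and including that query. Given the history, the hidden vectors therefore remain independent and uniform.

By Markov's inequality, a coordinate that is hidden when a point is chosen fails to be quiet there with probability at most $1/(Q\delta^2)$. So, with probability at least $1-(T+1)D/(Q\delta^2)$, all such coordinates are quiet at every query and at the output. On this event, Step 5 and induction show that the true run equals the idealized run. Moreover, every coordinate still hidden at the end satisfies $\|\widehat W^\nu-X_\nu^\circ\omega_\nu\|^2\ge(1-\delta^2)(X_\nu^\circ)^2$. By \eqref{eq:gap},
\begin{equation}\label{eq:U}
J(\widehat W)-J_*\ge\frac{1-\delta^2}2\,U-\eta D,\qquad U=\sum_{\nu\text{ hidden}}(X^\circ_\nu)^2.
\end{equation}

\emph{Step 7: the hidden mass.} Suppose class $j$ receives $k_j$ queries, and let $U_j$ be its part of $U$. We first show that
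\begin{equation}\label{eq:Uj}
U_j\ge mr^2\lambda^{2(k_j-M-1)/m}.
\end{equation}
A branch with $k$ revealed coordinates has hidden mass $r^2\lambda^{2k}$. For $k_j\ge M+1$, \eqref{eq:Uj} follows from Jensen's inequality. For $k_j\le M$, the key and all branches are hidden, so
\[
U_j=R^2(\lambda^{2k_j}-\lambda^{2M})+9mr^2\ge9mr^2\lambda^{2(k_j-M)}\ge mr^2\lambda^{2(k_j-M-1)}.
\]
This implies \eqref{eq:Uj} because the last exponent is negative.

Now put $\tau_j=\mu^{-1}\int_t^{t_0}n_j(x)\,dx/x$, so that $\sum_j\tau_j=T$. The integral over $[t,\theta]$ equals $m\ln(\theta/t)$. For $x\in(\theta,t_0]$ we have $n_j(x)\le\max\{1,\bar n\theta/x\}$, where $\bar n=n_j(\theta)\in[m,m+1)$. The integral over that range is thus at most $\ln(t_0/\theta)+\bar n-1-\ln\bar n$. Hence
\[
\mu\tau_j\le m\ln(\theta/t)+\ln(t_0/\theta)+m-\ln m.
\]
Maximality of $M$ and $R^2\ge t_0^2/2$ give $\mu(M+1)>\ln(t_0/\theta)-\frac12\ln m$. Consequently
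\[
\mu\tau_j\le\mu(M+1)+m\ln(\theta/t)+m.
\]
Substituting this into \eqref{eq:Uj} and using $e^{-x}\ge1-x$, we get
\[
U_j\ge\frac{m_jt^2}{40e^2}\,e^{-2\mu(k_j-\tau_j)/m_j}\ge\frac{t^2}{40e^2}\big(m_j-2\mu(k_j-\tau_j)\big).
\]
Since $\sum_jk_j\le\sum_j\tau_j$ and $m_j\ge n_j(t)/2$, every allocation of the queries leaves $U\ge\varepsilon(t)/(80e^2)$.

Insert this bound in \eqref{eq:U}, and note that the error is nonnegative outside the event of Step 6. Because $160e^2<1200$, the expected error is at least $\varepsilon(t)/1200$ for small $\eta,\delta$ and large $Q$. These choices do not depend on the seed. After averaging over the seed, some fixed choice of the $\omega_\nu$ satisfies the same bound.
\end{proof}

\subsection{Proof of Corollary \ref{cor:phases}}
\begin{proof}
The hypothesis gives $t_0=\sqrt{\Delta/C}\ge\max_ja_j$. The integral $\int_t^{t_0}n_j(x)\,dx/x$ equals
\[
\begin{cases}
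\ln(t_0/t),&t\ge a_j,\\
\ln(t_0/a_j)+a_j/t-1,&a_j/N_j\le t\le a_j,\\
\ln(t_0/a_j)+N_j-1+N_j\ln\big(a_j/(N_jt)\big),&t\le a_j/N_j.
\end{cases}
\]
Sum over $j$ and solve for $t$. In the three cases of the corollary, $\varepsilon(t)$ equals respectively
\[
\Delta\lambda^{2T/C},\qquad \frac{\sigma_A^2}{\sqrt{Lc}\,(\mu(T-T_0)+C)},\qquad \frac{e^{2-2C/N}\sigma_G^2}{N\sqrt{Lc}}\,\lambda^{2(T-T_0)/N}.
\]
Apply Theorem \ref{th:main} and $\mu\asymp1/\sqrt\kappa$. For equal classes, the transitions are at $t=a_j$ and $t=a_j/N_j$, which give the stated budgets.
\end{proof}

\subsection{Proof of Corollary \ref{cor:rate}}
\begin{proof}
For all small $t$ we have $n(t)=N_+$. Then $\varepsilon(t)=N_+t^2$, and $\tau(t)-(N_+/\mu)\ln(1/t)$ is constant. Theorem \ref{th:main} gives the limit. For the last claim, take $k$-th roots in $\mathcal E(Bk)\le\Omega\lambda_0^{2(k-k_0)}$ and let $k\to\infty$.
\end{proof}

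\begin{thebibliography}{99}
\bibitem{Chen} A. Chen, J. Zhang, Z. Zhang, Z. Li, MSTGD: A memory stochastic stratified gradient descent method with an exponential convergence rate, arXiv:2202.10923, 2022.
\bibitem{TMM} B. Van Scoy, R. Freeman, K. Lynch, The fastest known globally convergent first-order method for minimizing strongly convex functions, IEEE Control Systems Letters, 2018.
\bibitem{ITEM} A. Taylor, Y. Drori, An optimal gradient method for smooth strongly convex minimization, Mathematical Programming, 2023.
\bibitem{DT} Y. Drori, A. Taylor, On the oracle complexity of smooth strongly convex minimization, Journal of Complexity, 2022; arXiv:2101.09740.
\bibitem{GL} S. Ghadimi, G. Lan, Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II, SIAM Journal on Optimization, 2013.
\bibitem{Aybat} N. S. Aybat, A. Fallah, M. G\"urb\"uzbalaban, A. Ozdaglar, A universally optimal multistage accelerated stochastic gradient method, NeurIPS, 2019.
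\bibitem{NY} A. Nemirovski, D. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
\bibitem{FS} M. Friedlander, M. Schmidt, Hybrid deterministic-stochastic methods for data fitting, SIAM Journal on Scientific Computing, 2012.
\bibitem{Cochran} W. G. Cochran, Sampling Techniques, 3rd ed., Wiley, 1977.
\bibitem{ZZ} P. Zhao, T. Zhang, Accelerating minibatch stochastic gradient descent using stratified sampling, arXiv:1405.3080, 2014.
\bibitem{VL} B. Van Scoy, L. Lessard, The speed--robustness trade-off for first-order methods with additive gradient noise, arXiv:2109.05059, 2021.
\bibitem{SAG} N. Le Roux, M. Schmidt, F. Bach, A stochastic gradient method with an exponential convergence rate for finite training sets, NeurIPS, 2012.
\bibitem{SVRG} R. Johnson, T. Zhang, Accelerating stochastic gradient descent using predictive variance reduction, NeurIPS, 2013.
\bibitem{Kat} Z. Allen-Zhu, Katyusha: The first direct acceleration of stochastic gradient methods, STOC, 2017.
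\bibitem{AB} A. Agarwal, L. Bottou, A lower bound for the optimization of finite sums, ICML, 2015.
\bibitem{LZ} G. Lan, Y. Zhou, An optimal randomized incremental gradient method, Mathematical Programming, 2018.
\bibitem{WS} B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, NeurIPS, 2016.
\bibitem{GN} C. Guzm\'an, A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, Journal of Complexity, 2015.
\bibitem{Bubeck} S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford, Complexity of highly parallel non-smooth convex optimization, NeurIPS, 2019.
\bibitem{Nes} Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.
\end{thebibliography}
\end{document}
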